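# Securely Hiding Sensitive Rules Is Equivalent to Program Obfuscation, Given a Local Pseudorandom Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

A data owner may want outsiders to discover the frequent itemsets of a database, apart from some sensitive ones. Work on this problem has concentrated on limiting the damage to the other itemsets. We ask what it takes for the hiding to withstand a recipient who knows the method.

Assuming a pseudorandom generator with polynomial stretch and constant locality, the answer is all or nothing. Suppose that an efficient sanitizer produces indistinguishable releases whenever all non-sensitive itemsets have equal supports, and that it beats the empty release in accuracy by an inverse-polynomial margin. Then indistinguishability obfuscation exists for all circuits. Conversely, obfuscation gives a sanitizer that makes no errors and whose releases are indistinguishable whenever the same non-sensitive itemsets are frequent. Security is subexponential throughout, and algorithms may be non-uniform. The reduction uses only sensitive pairs and a constant number of transactions.

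Two unconditional results accompany the equivalence. A released database may need exponentially many transactions to hide one pair without side effects. If each item lies in a bounded number of sensitive itemsets, a polynomial-size collection of projections preserves all non-sensitive supports with high probability and depends on the data only through them.

## 1 Introduction

Releasing a database also releases the rules that can be mined from it. Atallah, Bertino, Elmagarmid, Ibrahim and Verykios [3] asked how an owner can withhold selected association rules while leaving the others available. They formulated the task as lowering the supports of the sensitive itemsets, proved that minimizing the loss of other itemsets is NP-hard, and proposed a heuristic. They described this as one component of a solution to the security problem.

Two questions remain after that formulation. First, the losses may be caused by the requirement that the release be a database, and another format might avoid them. Second, a lowered support is not necessarily a secret one. A recipient who knows the sanitization method may infer what it removed.

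In this paper a release may be any program that says which itemsets are frequent, and secrecy must hold against every efficient recipient. We consider two extreme specifications. The *minimal* one allows the exact supports of all non-sensitive itemsets to leak, and requires only slightly more accuracy than publishing nothing. The *ideal* one allows no errors, and protects everything except which non-sensitive itemsets are frequent.

Our main result is that, given a local pseudorandom generator, the two specifications are equivalent to each other and to indistinguishability obfuscation of general programs. The equivalence is for subexponential security and non-uniform algorithms. In this setting, accepting heavy side effects does not make the general problem any easier. A secure method that keeps one percent of the non-sensitive frequent itemsets, and invents none, can be converted into one that keeps them all. It can also be converted into an obfuscator for arbitrary circuits.

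Section 2 discusses earlier work. Section 3 states the problems, proves an unconditional lower bound for released databases, and proves the equivalence. Section 4 gives an unconditional method that is efficient when no item belongs to many sensitive itemsets. Section 5 lists open questions.

## 2 Related Work

The approach of [3] was developed into further heuristics [23], exact methods that append transactions [13], and methods that synthesize a database from selected supports [24]. These methods all release a database, so Proposition 1 limits their accuracy regardless of running time. Calders and Goethals [7] showed that the support of an itemset can often be deduced from those of its subsets. Secrecy must therefore be measured relative to what is deliberately published, and our definitions do so.

Dwork et al. [12] connected differentially private data release with traitor tracing. There the protected object is one record, and cryptography is the obstacle to sanitization. Here the protected object is a pattern in the whole database, and cryptography is the means of sanitization.

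Indistinguishability obfuscation was defined by Barak et al. [4]. Goldwasser and Rothblum [16] explained in what sense it gives the best possible protection. Jain, Lin and Sahai [17] constructed it from four assumptions, one of which is the generator assumed here.

The closest technical predecessor is the bootstrapping theorem of Lin [20]. It reduces general obfuscation to the obfuscation of certain constant-degree computations, assuming Learning With Errors and a constant-degree generator. We borrow from it the use of a constant-depth version of the pseudorandom function of [15]. We also use punctured programs [22], input-by-input hybrids [8], and the idea of Daniely and Vardi [10] of expressing a local generator through constantly many conjunctions. Errors in obfuscators for general circuits have been corrected before [2, 6].

The difference lies in our starting point. A minimal sanitizer may disclose the support of every partial query, and it may choose which small fraction of the queries to answer. The main work is to make the first freedom harmless and to remove the second by means of the sanitizer's own secrecy.

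Section 4 uses vertical fragmentation [9], a random covering argument like that of [21], and the halving argument used in partial identification [25].

## 3 Association Rules and Secure Sanitization

We formulate three versions of sanitization. The first keeps the traditional format, and a probabilistic argument shows that it can require exponential size. The other two allow any format and are treated by a reduction from obfuscation.

### 3.1 The Problem

An *instance* consists of a set $\mathcal I$ of $n$ items, a list $D$ of $N$ transactions (subsets of $\mathcal I$), a family $B$ of nonempty sensitive itemsets, and a threshold $1\le t\le N$. The *support* of an itemset is the number of transactions containing it. An itemset is *large* if its support is at least $t$, and *small* otherwise. As in [3], rules are treated through their itemsets.

An itemset is *safe* if it contains no member of $B$. This is what we mean by non-sensitive. Let $A$ be the family of all safe large itemsets. It contains the empty set and is not listed in the input.

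A *release* is a Boolean circuit $R$ that accepts or rejects itemsets. The recipient sees its entire description. We also write $R$ for the family that it accepts. Its *side effects* are the members of $A\setminus R$ and of $R\setminus A$, and its *yield* is

$$1-\frac{|A\setminus R|+|R\setminus A|}{|A|}=\frac{|R\cap A|-|R\setminus A|}{|A|}.$$

An error-free release has yield 1. The release that rejects everything has yield 0.

Let $\lambda$ be a security parameter. Two distributions, which may depend on further data, are *indistinguishable*, written $\approx$, if the following holds for some constant $\varepsilon>0$. For every polynomial $p$, all large $\lambda$, and all permitted data of length at most $p(\lambda)$, no circuit of size $p(\lambda)$ distinguishes them with advantage above $2^{-\lambda^\varepsilon}$. This is subexponential security, and it is preserved by hybrid arguments of polynomial length. Algorithms are probabilistic and may be non-uniform.

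**PROBLEM 1 (released database):** Given an instance, produce a database $D'$ and a threshold $t'$ under which every member of $B$ is small. The large itemsets of $D'$ form the release, and the side effects are to be minimized.

*Note:* Deleting, adding and rewriting transactions are all allowed. No further secrecy is required.

**PROBLEM 2 (minimal sanitization):** Consider instances in which $t=1$ and $B$ consists of large pairs. Let $s$ be $\lambda$ plus the length of the instance. For each fixed $N$, produce in time $O(s^{c_0})$ a release with expected yield $\Omega(s^{-c_0})$. The exponent $c_0$ must be independent of $N$, but the hidden constants need not be. Two instances with the same $\mathcal I$, $N$ and $B$ must give indistinguishable releases whenever every safe itemset has the same support in both.

*Note:* Suppose that $\{a,b\}$ is sensitive. The database with transactions $\{a,b\},\{a,b\},\emptyset$ must then look like the one with transactions $\{a,b\},\{a\},\{b\}$.

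**PROBLEM 3 (ideal sanitization):** Given any instance, produce in polynomial time a release with no side effects. Two instances of the same length over the same items must give indistinguishable releases whenever they have the same family $A$.

*Note:* The two instances may have different families $B$. Thus the choice of sensitive itemsets is protected as well.

### 3.2 A Released Database May Need Exponential Size

For odd $m$, take the *ordinary* items $1,\dots,m$ and two further items $a,b$. Let $D$ have $m$ transactions, the $i$-th containing every item except $i$. Put $t=(m+1)/2$ and $B=\{\{a,b\}\}$.

Then $A$ consists of $X$, $X\cup\{a\}$ and $X\cup\{b\}$ for all ordinary sets $X$ with $|X|<m/2$. Hence $|A|=3\cdot2^{m-1}$. Erasing $a$ from the whole database causes $2^{m-1}$ side effects. No database of polynomial size does appreciably better.

**Proposition 1.** *For this instance, consider a solution of PROBLEM 1 with $N'\ge1$ transactions, and put $\kappa=9+18\ln(mN')$. It has at least $(1-\kappa/\sqrt m)\,2^{m-1}$ side effects. If it has none, then $\kappa\ge m$, so $N'=2^{\Omega(m)}$.*

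*Proof.* For an ordinary set $X$, let $u(X)$ be $t'$ minus the support of $X\cup\{a,b\}$ in $D'$. This is positive. Let $v(X)$ count the transactions of $D'$ that contain $X$ and exactly one of $a,b$.

If $X\cup\{a\}$ and $X\cup\{b\}$ are both large, then $v(X)\ge2u(X)$. If an ordinary set $Y$ is small, then $v(Y)<u(Y)$. These conclusions cannot both hold when

$$u(Y)\le\tfrac43u(X)\quad\text{and}\quad v(Y)\ge\tfrac23v(X).\tag{1}$$

So if (1) holds and $|X|<m/2<|Y|$, one of $X\cup\{a\}$, $X\cup\{b\}$ and $Y$ is a side effect.

Fix $l<m/2$ and put $g=m-2l$. Choose $X\subset Y$ uniformly with $|X|=l$ and $|Y|=m-l$. We claim that (1) fails with probability at most $\kappa g/m$. We may assume $l\ge m/3$, since otherwise this bound exceeds 1.

First condition on $Y$. Fewer than $u(Y)$ transactions contain $\{a,b\}$ but not $Y$. For each of them, fix an item of $Y$ that it lacks. The transaction contributes to $u(Y)-u(X)$ only if that item is outside $X$, which has probability $g/(m-l)\le2g/m$. By Markov's inequality, the first condition in (1) fails with probability at most $8g/m$.

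Next put $w=3\ln(mN')$. A transaction lacking more than $w$ ordinary items contains $X$ with probability at most $e^{-wl/m}\le1/(mN')$. So, except with probability $1/m$, no such transaction contains $X$. Condition on an $X$ with this property. Each transaction counted by $v(X)$ then fails to contain $Y$ with probability at most $2wg/m$. The second condition therefore fails with probability at most $6wg/m$. Adding the three bounds proves the claim.

It follows that there are at least $\binom ml(1-\kappa g/m)$ side effects among the itemsets considered for this $l$. Different values of $l$ involve different itemsets, and

$$\sum_{l<m/2}\binom ml(m-2l)\le2^{m-1}\sqrt m$$

by the Cauchy–Schwarz inequality. Summing gives the first assertion. Taking $g=1$ gives the second. □

### 3.3 Secure Sanitization Is Obfuscation-Complete

We first recall the target problem, our assumption, and two published results.

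**OBFUSCATION** [4]: Given a circuit $C$, produce in polynomial time a circuit that computes the same function. Equivalent circuits of equal size must give indistinguishable outputs.

**LOCAL GENERATOR** (see [14, 17]): There are a constant $\tau>0$ and maps from $K$ bits to $\lceil K^{1+\tau}\rceil$ bits such that each output bit depends on a constant number of input bits. On a uniform input, the output is indistinguishable from uniform, with security parameter $K$.

Composing these maps gives any fixed polynomial stretch with constant locality. The assumption also gives subexponentially secure one-way functions.

**Fact 1** (Applebaum, Ishai and Kushilevitz [1]). *Given a local generator, every polynomial-time Boolean function $F$ has a polynomial-time encoding $\widehat F(z;r)$ with the following properties. Each output bit depends on at most four bits of $(z,r)$. For every $r$, the value $F(z)$ can be decoded in polynomial time. For uniform $r$, we have $\widehat F(z;r)\approx\widehat F(z';r)$ whenever $|z|=|z'|$ and $F(z)=F(z')$, with security parameter $|z|$.*

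A *$\gamma$-compressing obfuscator*, called SXIO in [5], is defined like an obfuscator, but may take time $2^{\gamma n'}\mathrm{poly}(\lambda,|C|)$ on circuits with $n'$ input bits. We allow its distinguishers size polynomial in $\lambda$, $|C|$ and $2^{n'}$.

**Fact 2** (Kitagawa, Nishimaki and Tanaka [18, 19]). *Suppose that one-way functions exist and that $\gamma$-compressing obfuscators exist for every constant $\gamma>0$, all with subexponential security. Then OBFUSCATION is solvable.*

*Note:* Both constructions use their ingredients as circuits, so non-uniform ingredients are allowed. The proof of Fact 1 has polynomial security loss. In Fact 2, the usual polynomial increase of the security parameter makes the resulting obfuscator subexponentially secure.

**Theorem 1.** *Assume a local generator. If PROBLEM 2 is solvable, then OBFUSCATION is solvable.*

The proof has three steps. We store a long table in a short database, so that the safe supports depend only on the table. We then show that pseudorandom tables can be exchanged without detection. Finally, we use this exchange twice, once to correct the sanitizer's errors and once to prove secrecy. First we fix some notation.

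Let $K$ be a power of two, which serves as the security parameter. Fix a local generator $G$ that maps a $K$-bit key to a $K\times K$ bit matrix. For a constant $c\ge2$, entry $(v,q)$ of $G(k)$ has the form

$$g_{v,q}\bigl(k[\pi_1(v,q)],\dots,k[\pi_c(v,q)]\bigr).$$

Let $\ell\ge2$ be a constant, to be chosen last. Order $\mathcal X=[K]^\ell$ lexicographically, and regard its points also as bit strings. For a key $k$, put $k_\emptyset=k$, and let $k_{x_1\dots x_h}$ be row $x_h$ of $G(k_{x_1\dots x_{h-1}})$. For $x\in\mathcal X$, let $f_k(x)$ be the first bit of $k_x$.

The key *punctured* at $z\in\mathcal X$ is $k\{z\}=(S_1,\dots,S_\ell)$, where $S_h$ is $G(k_{z_1\dots z_{h-1}})$ with row $z_h$ set to zero. It determines $f_k(x)$ for every $x\ne z$. Replacing the $\ell$ matrices by uniform ones, in order, shows that

$$(k\{z\},f_k(z))\approx(k\{z\},\text{an independent uniform bit}).\tag{2}$$

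A *local formula* is a function on $\mathcal X$ given by a truth table with at most five arguments. Each argument is a designated bit of $x$ or a value $f_k(x)$ for a designated key $k$.

Given local formulas $\varphi_0,\varphi_1$, a point $z$ and a bit $y$, the *spliced table* $(\varphi_0,\varphi_1,z,y)$ is the function that equals $\varphi_1$ below $z$, equals $y$ at $z$, and equals $\varphi_0$ above $z$. Its *description* consists of $z$, $y$ and the two formulas, with each of their at most ten keys replaced by its puncture at $z$.

**Lemma 1.** *Suppose that PROBLEM 2 is solvable. There is a constant $c_1$, independent of $\ell$, with the following property. For all sufficiently large $K$, a procedure $\mathrm{Enc}$ running in time $K^{c_1}$ turns the description of a spliced table $T$ into a circuit $V:\mathcal X\to\{-1,0,1\}$ such that:*

1. *two descriptions of the same table give indistinguishable circuits;*
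2. *$\mathbb E[(-1)^{T(x)}V(x)]\ge K^{-c_1}$, where the expectation is over the coins of $\mathrm{Enc}$ and a uniform $x\in\mathcal X$.*

*Proof.* We construct an instance of PROBLEM 2 in which only $D$ depends on the description.

*Base items.* Take a complete $c$-ary tree with its root at level $\ell$ and its leaves at level 1. Let $d$ be its number of nodes. Each node $\nu$ has a group of base items $(\nu,v,q)$ with $v,q\in[K]$, except that $q=1$ at the root. One more group consists of two *answers*, 0 and 1.

Two distinct base items *conflict* in each of the following cases:

- They belong to the same group.
- They belong to nodes at the same level and have different values of $v$.
- They are $(\nu,v,q)$ and $(\nu',v',q')$, where $\nu'$ is the $i$-th child of $\nu$ and $q'\ne\pi_i(v,q)$.

A conflict-free choice of one base item per node has a common value $v=x_h$ at each level $h$. Each $x\in\mathcal X$ arises from exactly one such choice $W(x)$, because the values of $q$ are forced from the root downward.

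For any key $k$, let the item $(\nu,x_h,q)$ of $W(x)$ *stand for* bit $q$ of $k_{x_1\dots x_h}$. The root then stands for $f_k(x)$. The bit at an internal node is $g_{x_h,q}$ applied to the bits at its children.

*Colors.* Give a base item $(\nu,v,q)$ at level $h$ a color that records:

- the truth table of $g_{v,q}$;
- whether $v$ is less than, equal to, or greater than $z_h$;
- the entry $S_h[v,q]$ of each of the at most ten punctured keys;
- those of the at most ten designated bits of $x$ that lie in $x_h$, read from $v$.

The colors come from a fixed set $\Sigma$ whose size depends only on $c$.

The colors of $W(x)$ determine $T(x)$ as follows. If $x_h=z_h$ at every level, the value is $y$. Otherwise take the least $h$ with $x_h\ne z_h$. The comparison at that level selects $\varphi_0$ or $\varphi_1$. For each key, the recorded entries of $S_h$ are the bits for which the level-$h$ items stand, and the recorded truth tables carry them up to the root. This supplies every argument of the selected formula.

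We thus obtain from the description a function $P:\Sigma^d\to\{0,1\}$ whose value on the colors of $W(x)$ is $T(x)$. Its other values are immaterial.

*Transactions.* Create one transaction for each $(\sigma,\beta)\in\Sigma^d\times\{0,1\}^d$. From the group of a node $\nu$, it takes all base items of color $\sigma_\nu$ if $\beta_\nu=0$, and nothing if $\beta_\nu=1$. It also takes the answer

$$P(\sigma)\oplus\bigoplus_\nu\beta_\nu .$$

For each of the $d+1$ groups, add an auxiliary transaction containing all base items outside that group. Thus $N=(2|\Sigma|)^d+d+1$, which does not depend on $K$.

Finally, replace every base item by $K$ *clones*, which occur in the same transactions. Let $B$ consist of all pairs of clones of conflicting base items, and put $t=1$. The auxiliary transactions make every pair in $B$ large.

*Supports.* An itemset $X$ is safe exactly when its base items are conflict-free. Call a safe itemset *complete* if it meets all $d+1$ groups.

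Suppose that a safe $X$ misses $j$ of the node groups. Each node group that it meets fixes both $\sigma_\nu$ and $\beta_\nu$. Hence exactly $(2|\Sigma|)^j$ non-auxiliary transactions contain its node items. If $X$ has no answer, all of them contain $X$. If it has an answer and $j\ge1$, exactly half do, since flipping a free $\beta_\nu$ flips the answer. The auxiliary transactions contribute the number of groups that $X$ misses. So the support of an incomplete safe itemset is independent of the description.

A complete itemset has base items $W(x)$ together with an answer $w$. Its support is 1 if $w=T(x)$ and 0 otherwise. Call it *right* or *wrong* accordingly. Consequently all safe supports are determined by $T$.

*The circuit.* Sanitize the instance with security parameter $K$, obtaining $R$. For each group, choose an independent uniform subset of the clone numbers $[K]$. Let $X(x,w)$ consist of the chosen clones of the items of $W(x)$ and of $w$. Output the circuit

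$$V(x)=R(X(x,0))-R(X(x,1)).$$

Property 1 follows from the secrecy required in PROBLEM 2.

There are $M=K^\ell(2^K-1)^{d+1}$ right itemsets and equally many wrong ones. The number of incomplete safe itemsets is at most $(K^2+1)^{d+1}(2^K-1)^d=\eta M$, where $\eta=2^{-\Omega(K)}$. Let $\theta M$ be the number of right itemsets accepted by $R$ minus the number of wrong ones accepted. Then

$$|R\cap A|-|R\setminus A|\le(\theta+\eta)M.$$

Since $|A|\ge M$ and the expected yield is positive, $\mathbb E\,\theta$ is at least the expected yield minus $\eta$.

The chosen subsets of $[K]$ are all nonempty except with probability at most $(d+1)2^{-K}$. Conditioned on this event, $\mathbb E[(-1)^{T(x)}V(x)]=\mathbb E\,\theta$.

The instance has $O(K^3)$ items and length $O(K^9)$, so the expected yield is $\Omega(K^{-9c_0})$. In this bound and in the running time, $\ell$ affects only the hidden constants. A single exponent $c_1$ therefore works for every $\ell$, once $K$ is large enough. □

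For a local formula $\varphi$, write $\mathrm{Enc}(\varphi)$ for the encoding of $(\varphi,\varphi,z,\varphi(z))$, where $z$ is the first point of $\mathcal X$.

**Lemma 2.** *Assume a local generator and a solution of PROBLEM 2. Let $\Phi_0$ and $\Phi_1$ be lists of local formulas, of the same polynomial length, that use independent uniform keys $k_1,\dots,k_L$ and possibly some fixed keys. Let $\Phi_b(x;r)$ be the list of values at $x$ when each $f_{k_i}(x)$ is replaced by $r_i$. Suppose that $\Phi_0(x;r)\approx\Phi_1(x;r)$ for uniform $r$ and all $x$.*

*Consider independent encodings of the formulas in $\Phi_b$, together with their full tables on $\mathcal X$. This joint distribution is indistinguishable between $b=0$ and $b=1$.*

*Proof.* Write $\Phi_b=(\varphi_{b,j})_j$. The hybrid $H(z,b)$ outputs, for every $j$, the spliced table

$$(\varphi_{0,j},\ \varphi_{1,j},\ z,\ \varphi_{b,j}(z))$$

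as a list of values, together with its encoding.

Let $z^+$ be the successor of $z$. For every choice of keys, $H(z,1)$ and $H(z^+,0)$ have the same tables. They are therefore indistinguishable, by applying property 1 of Lemma 1 to each $j$ in turn. For the same reason, the first and last hybrids are indistinguishable from the two distributions in the statement.

The hybrids $H(z,0)$ and $H(z,1)$ are computed by one polynomial-time procedure from the punctured keys and the list $\Phi_b(z;r)$, where $r_i=f_{k_i}(z)$. By (2), we may replace $r$ by a uniform string independent of the punctured keys. The hypothesis then gives $H(z,0)\approx H(z,1)$. There are $2K^\ell$ hybrids, which is polynomially many. □

*Proof of Theorem 1.* By Fact 2, it suffices to build a $\gamma$-compressing obfuscator for each $\gamma>0$. We may treat the output bits of a circuit separately.

*Making the errors independent of the table.* Put $\delta=K^{-c_1}$. For a uniform key $k$ and $V=\mathrm{Enc}(f_k)$, define

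$$\alpha(x)=\mathbb E\bigl[(-1)^{f_k(x)}V(x)\bigr].$$

The average of $\alpha$ is at least $\delta$, and $\alpha\le1$. Hence at least a $\delta/4$ fraction of the points satisfy $\alpha(x)\ge3\delta/4$. Call these points *good*.

Let $\varphi$ be a local formula with at most four arguments and with fixed keys. A *masked copy* of $\varphi$ is a pair $(k,V)$, where $k$ is a fresh uniform key and $V=\mathrm{Enc}(\varphi\oplus f_k)$. Its *vote* at $x$ is $(-1)^{f_k(x)}V(x)$.

Apply Lemma 2 to $\varphi\oplus f_k$ and $f_k$, with $k$ as the only random key. Its hypothesis holds because both substituted values are uniform bits. The quantity $(-1)^{T(x)}V(x)$ can be computed from a table $T$ and its encoding. So, for large $K$, the expected vote is within $\delta/16$ of

$$(-1)^{\varphi(x)}\alpha(x).\tag{3}$$

The function $\alpha$ is the same for every $\varphi$. Put $m=\lceil K^2/\delta^2\rceil$. By Hoeffding's inequality, the average vote of $m$ independent masked copies is within $\delta/8$ of (3), except with probability $2^{-\Omega(K^2)}$.

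*The obfuscator.* Suppose that $C$ has a description shorter than $K$ bits and at most $\ell\log_2K$ input bits. Regard it as a function on $\mathcal X$. Apply Fact 1 to $F(C,u,x)=C(x\oplus u)$, with each argument padded to $K$ bits. By padding, assume that $\widehat F$ has $L$ random bits and $L$ output bits, where $L$ is a polynomial in $K$ that is independent of $\ell$.

For $i=1,\dots,m$, choose a uniform shift $u_i\in\mathcal X$ and uniform keys $k_{i,1},\dots,k_{i,L}$. For $1\le j\le L$, let $\varphi_{i,j}(x)$ be bit $j$ of

$$\widehat F\bigl(C,u_i,x;\ f_{k_{i,1}}(x),\dots,f_{k_{i,L}}(x)\bigr).$$

The bits of $C$ and $u_i$ are constants, so this is a local formula with at most four arguments. Also put $\varphi_{i,0}=0$. The output circuit contains the shifts and $m$ masked copies of each $\varphi_{i,j}$.

On input $w$, the circuit computes the average vote $\mu_{i,j}$ of the copies of $\varphi_{i,j}$ at $w\oplus u_i$. It takes the first $i$ with $\mu_{i,0}\ge\delta/2$. It reads bit $j$ as 0 if $\mu_{i,j}>0$ and as 1 otherwise, and applies the decoder of Fact 1.

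*Correctness.* For a given $w$, the probability that no $w\oplus u_i$ is good is at most $(1-\delta/4)^m=2^{-\Omega(K^2)}$. Take a union bound over all $w$, $i$ and $j$. Except with probability $2^{-\Omega(K^2)}$, every input has a good shift and every average is within $\delta/8$ of (3).

In that event, a good shift has $\mu_{i,0}\ge5\delta/8$, so some $i$ is selected. The selected $i$ has $\alpha(w\oplus u_i)\ge3\delta/8$. All its signs are therefore correct, and the decoder returns $C(w)$.

*Secrecy.* Let $C_0$ and $C_1$ be equivalent circuits of equal size. Fix the shifts and the mask keys. For each $i$ in turn, apply Lemma 2 to the list of masked formulas with index $i$, taking $k_{i,1},\dots,k_{i,L}$ as the random keys. The list $\Phi_b(x;r)$ is obtained from $\widehat F(C_b,u_i,x;r)$ by repeating bits, inserting zeros and adding known mask bits. Fact 1 supplies the hypothesis of the lemma. The two outputs are thus indistinguishable.

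*Removing the failure probability.* We use the device of [11]. Replace the obfuscator's coins by $\rho\oplus G'(k)$, where $G'$ is a generator of sufficient polynomial stretch and $k$ is a uniform $K$-bit seed. This preserves secrecy for every fixed $\rho$. There are at most $2^{2K}$ pairs $(C,k)$, and each fails for a $2^{-\Omega(K^2)}$ fraction of the strings $\rho$. So almost every $\rho$ works for all pairs. Fix one as advice.

*Running time.* There is a constant $c_2$, independent of $\ell$, such that the whole construction takes time at most $K^{c_2}$ once $K$ exceeds some constant $K_0(\ell)$. Choose $\ell\ge\max(2,c_2/\gamma)$. For a circuit with $n'$ input bits, let $K$ be the least power of two exceeding

$$\max\{\lambda,\ |C|,\ 2^{n'/\ell},\ K_0(\ell)\}.$$

The running time is then $2^{\gamma n'}\mathrm{poly}(\lambda,|C|)$. Every polynomial in $\lambda$, $|C|$ and $2^{n'}$ is bounded by a polynomial in $K$, and $K\ge\lambda$. The secrecy proved above is therefore the required one. □

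**Theorem 2.** *Assume a local generator. With subexponential security and non-uniform algorithms, if any one of PROBLEM 2, PROBLEM 3 and OBFUSCATION is solvable, then all three are.*

*Proof.* Given an obfuscator, form the circuit that tests whether an itemset is safe and large. Pad it to a size determined by the length of the instance, and obfuscate it. Instances with the same $A$ give equivalent circuits, so this solves PROBLEM 3.

A solution of PROBLEM 3 solves PROBLEM 2, because its yield is 1 and equal safe supports give equal families $A$. Theorem 1 completes the cycle. □

*Comment.* In particular, PROBLEM 3 is solvable under the assumptions of [17]. These are the subexponential hardness of SXDH, of Learning With Errors and of Learning Parity with Noise over prime fields, together with a local generator. Theorem 1 shows that a minimal sanitizer could replace the first three.

## 4 Fragmentation Approach

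In the instances of Lemma 1, an item can belong to many sensitive pairs. We now show that when such overlap is limited, the secrecy of PROBLEM 2 can be achieved perfectly and without assumptions. Sensitive itemsets may have any size, and the threshold is arbitrary.

### 4.1 Preliminary Definitions

**Definition 4.1 (Overlap.)** The overlap $\Delta$ of a nonempty family $B$ is the largest number of its members that contain a single item.

**Definition 4.2 (Fragment.)** The fragment of $D$ on an itemset $Z$ is the list of intersections $T\cap Z$, for $T\in D$, in sorted order. We call its entries *rows*.

Sorting matters here, since the original order would allow rows of different fragments to be joined.

### 4.2 The Sanitization Algorithm

Put $k=\lfloor\log_2N\rfloor+1$ and $M=\lceil(e(\Delta+1))^k\,(k\ln(n+1)+\lambda)\rceil$. The algorithm appears in Figure 1. Its query procedure is described in the proof of Theorem 3.

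```
1.  repeat M times
1a.   mark each item independently with probability 1/(Δ+1)
1b.   Z = marked items lying in no fully marked member of B
1c.   record Z and the fragment of D on Z
2.  release B, t, the records and the query procedure
```

Figure 1. The fragmentation algorithm.

**Theorem 3.** *The algorithm runs in time $(\Delta+1)^{\log_2N}$ times a polynomial in $\lambda$ and the instance length. This is polynomial when $\Delta$ is bounded. With probability at least $1-2^{-\lambda}$, the release computes the exact support of every safe itemset. Instances with the same $\mathcal I,N,B,t$ and the same safe supports give identically distributed releases.*

*Proof.* Each set $Z$ is safe and is chosen without looking at $D$. By inclusion–exclusion, a row $Y\subseteq Z$ has multiplicity

$$\sum_{Y\subseteq Y'\subseteq Z}(-1)^{|Y'\setminus Y|}\,\mathrm{support}(Y').$$

Every $Y'$ in this sum is safe. This proves the last assertion.

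Let $X$ be safe with $|X|\le k$. At most $\Delta k$ members of $B$ meet $X$. From each, choose an item outside $X$. If all of $X$ is marked and no chosen item is marked, then $X\subseteq Z$. This has probability at least

$$\Bigl(\frac1{\Delta+1}\Bigr)^k\Bigl(1-\frac1{\Delta+1}\Bigr)^{\Delta k}\ge(e(\Delta+1))^{-k}.$$

There are at most $(n+1)^k$ such sets $X$. Hence, except with probability $e^{-\lambda}$, each lies in a recorded set $Z$. Assume that this holds.

The query procedure rejects an unsafe itemset. For a safe $X$, it rebuilds the fragment on $X$ one item at a time, starting from $N$ empty rows. Suppose that the fragment on $X'\subset X$ is known, and let $i\in X\setminus X'$. For each distinct row, we need the number of transactions with that row that also contain $i$. We resolve the rows one by one.

Start with the set of unresolved distinct rows. While it has more than one member, pick an item on which its members disagree and keep the smaller side. This isolates a row $Y$ from the other unresolved rows by means of a set $Q\subseteq X'$ of at most $\lfloor\log_2N\rfloor$ items.

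The set $Q\cup\{i\}$ is safe and has size at most $k$. A recorded fragment therefore gives the number of transactions that contain $i$ and agree with $Y$ on $Q$. Subtracting the known contributions of the resolved rows gives the count for $Y$.

At most $nN$ such steps produce the fragment on $X$, and hence its support. If a required fragment is missing, the procedure rejects, so it never reports a wrong support. Each step scans $M$ records. Since $e^k=N^{O(1)}$, the time bound follows. □

The example of [3] shows the limit of this kind of secrecy. Its transactions are ABCD, ABC and ACD, and ABC is sensitive. The safe supports show that A and C occur in every transaction. Hence ABC has the same support as B, and any release of the exact safe supports discloses it. This is a reason to consider PROBLEM 3, which does not publish them.

### 4.3 Comparison Results

Table 1 collects the guarantees.

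| Release | Accuracy | Secrecy relative to | Requirement |
|---|---|---|---|
| One database | No side effects | (none required) | Exponential size on some instances with one sensitive pair |
| Fragments | Exact safe supports, with high probability | Safe supports | Time $(\Delta+1)^{\log_2N}\cdot\mathrm{poly}$, no assumption |
| Any circuit | Inverse-polynomial yield | Safe supports | Equivalent to obfuscation, given a local generator |
| Any circuit | No side effects | The family $A$ | Equivalent to obfuscation, given a local generator |

Table 1. The four forms of sanitization.

For each fixed $N$, the fragmentation algorithm runs in polynomial time. It meets every requirement of PROBLEM 2 except that its exponent grows like $\log N$. Given a local generator, Theorem 1 shows that removing this dependence would yield general obfuscation, even if nearly all the accuracy were given up in exchange.

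## 5 Concluding Remarks

Two directions seem most important. The first is to weaken the assumption in Theorem 1. We use locality to keep the number of transactions constant, and we do not know whether one-way functions would suffice. We also do not know whether the equivalence holds with only polynomial security.

The second concerns the families of sensitive itemsets that arise in practice. Our reduction is a worst-case statement, and the ideal sanitizer inherits the high cost of known obfuscators. Bounded overlap is one condition under which the safe supports can be released efficiently with perfect secrecy. A characterization of all such conditions would tell a data owner when cryptography can be avoided.
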